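# Hiding the Analysts' Queries at Nearly Optimal Error via Stable Factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a curator who answers a batch of $m$ linear queries on a database of size $n$. The curator must protect the database, and must also hide each query from everyone who receives the other answers. Under approximate differential privacy with constant $\varepsilon$, we show that every workload $Q$ can be answered with error $(\gamma_2(Q)+1)\cdot\mathrm{polylog}(m/\delta)$, where $\gamma_2$ is the factorization norm. There is no dependence on $n$ or on the size of the data universe, which may be infinite. For $n\ge m$ this matches, workload by workload and up to polylogarithmic factors and terms, the best error achievable when the queries are public.

The main tool is a stable factorization: a nearly optimal factorization of a matrix that moves very little when one row is replaced. We also show that pure differential privacy has a sharp threshold. For rectangle queries over $\mathbb R^c$, with $c$ fixed, the error can be polylogarithmic when the privacy loss for a query is a constant above $2c\ln 2$. When it is a constant below $2c\ln2$ and $m\ge n$, the error must be linear in $n$.

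## 1 Introduction

Differentially private mechanisms [DMNS06] answer many queries accurately by adding noise that is correlated across the answers. There are two standard ways to choose the correlations.

The first is to prepare for every query in a class. Dwork, Naor, Reingold and Rothblum [DNRR15] do this for intervals and rectangles, using a private partition of the universe. For intervals over $[1,D]$ their error is $O((\log D+\log^2 n)/\varepsilon)$. Both terms are now known to be necessary [DNPR10, BDL26, HL26]. Over an infinite domain, releasing all intervals is impossible even with approximate privacy [BNSV15].

The second is to fit the noise to the queries that were actually asked. The size of the universe then drops out, and the factorization mechanism is nearly optimal for every workload on large databases [LHR+10, NTZ13, ENU20]. But now the noise in one analyst's answer depends on what the others asked. Dwork, Naor and Vadhan [DNV12] identified this kind of leakage and began the study of analyst privacy. It can also compromise the data. If participants ask how many people live near them, then their queries are their records.

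In this work we ask whether the accuracy of the second approach can be had without disclosing the queries.

Let $\mathcal U$ be an arbitrary set. A *linear query* is a function $q:\mathcal U\to[-1,1]$, and its value on a database $x\in\mathcal U^n$ is $q(x)=\sum_j q(x_j)$. A mechanism receives $x$ and a *workload* $Q=(q_1,\dots,q_m)$, and returns answers $a_1,\dots,a_m$. Answer $a_i$ goes only to the analyst who asked $q_i$. The numbers $n$ and $m\ge2$ are public. The *error* is $\max_i|a_i-q_i(x)|$.

**Definition 1.1 (Data Privacy and Query Privacy).** *Two random variables are $(\varepsilon,\delta)$-close if the probability of any event under either one is at most $e^\varepsilon$ times its probability under the other, plus $\delta$.*

- *A mechanism is $(\varepsilon,\delta)$-data private if, for every workload, its outputs on two databases that differ in one row are $(\varepsilon,\delta)$-close.*
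- *It is $(\varepsilon_q,\delta)$-query private for $k$ queries if the following holds for every database and every set $A$ of at most $k$ indices. On any two workloads that agree outside $A$, the vectors $(a_i)_{i\notin A}$ are $(\varepsilon_q,\delta)$-close.*

*We take $k=1$ unless we say otherwise. When $\delta=0$ we omit it and call the guarantee pure.*

For $k=1$, this is the one-query-to-many-analyst privacy of Hsu, Roth and Ullman [HRU13], stated for a fixed number of query slots. For larger $k$, it hides everything asked by an analyst who has $k$ slots. In both cases all other analysts may collude.

### 1.1 Query Release with Private Queries

A *factorization* of $Q$ consists of vectors $y_1,\dots,y_m$ in a Euclidean space and a map $r$ from $\mathcal U$ to the unit ball of that space, such that $q_i(u)=\langle y_i,r(u)\rangle$ for all $i$ and $u$. The factorization norm $\gamma_2(Q)$ is the least possible value of $\max_i\|y_i\|$. When $Q$ is public, the factorization mechanism has error $O(\gamma_2(Q)\sqrt{\log(1/\delta)\log m}/\varepsilon)$. Our main result is that hiding the queries costs little more.

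**Theorem 1.2 (Linear Queries).** *Let $\varepsilon,\varepsilon_q\in(0,1)$, $\delta,\beta\in(0,1/2)$ and $k\ge1$, and put $\ell=\ln(5/\delta)$. The mechanism of Section 3.1 is $(\varepsilon,\delta)$-data private and $(\varepsilon_q,\delta)$-query private for $k$ queries. For every database and every workload $Q$ its answers are unbiased, and with probability at least $1-\beta$ its error is*

$$O\left(\Big(\gamma_2(Q)+\sqrt{k\ell/\varepsilon_q}\Big)\cdot\frac{\sqrt{\ell\log(m/\beta)}}{\varepsilon}\cdot\frac{\sqrt k\,\ell\log m}{\varepsilon_q}\right).$$

The mechanism needs no promise about the workload, and is not told a class from which the queries come.

Take $k=1$, constant $\varepsilon$ and $\varepsilon_q$, $\delta\le\beta=0.1$, and $n\ge m$. Then the error is at most $(\mathrm{opt}(Q)+1)\cdot\mathrm{polylog}(m/\delta)$, where $\mathrm{opt}(Q)$ is the best error of a data private mechanism designed for the public workload $Q$ (Section 3.2).

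For example, $m$ rectangles in $\mathbb R^c$ can be answered with polylogarithmic error. For halfspaces or balls in fixed dimension $c\ge2$, the error is $\tilde O(m^{1/2-1/(2c)})$. The theorem also gives joint differential privacy [KPRU14] when each participant supplies both a record and a query. Thus $n$ people in the plane can each learn how many of the others lie within a radius of their choice, with error $\tilde O(n^{1/4})$ (Section 3.3).

*Related work: analyst privacy.* Independent Gaussian noise hides the queries perfectly and has error $\tilde O(\sqrt m)$. The mechanism of [DNV12] has error $\tilde O(n^{3/4})$ under an incomparable notion, which hides all other queries from one non-colluding analyst. For the notion used here, the best general bound we know of is the $\tilde O(\sqrt n)$ of [HRU13], which also has a factor $\sqrt{\log|\mathcal U|}$. It is nearly optimal for worst-case workloads, but does not improve on easy ones. Theorem 1.2 does, and on workloads of polylogarithmic factorization norm it replaces polynomial error by polylogarithmic error.

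Recent online factorization mechanisms [NTU26] adapt to queries as they arrive, with a privacy guarantee for the data. In learning theory, private prediction [NNSY23] similarly avoids the cost of a large domain by giving each user only her own answer.

Our mechanism is offline. We do not claim optimality when $n\ll m$, where the bound of [HRU13] can be smaller. Nor do we claim that the dependence on $k$ and $\varepsilon_q$ is the best possible.

### 1.2 Pure Privacy for Rectangle Queries

We next return to the setting of [DNRR15], which is pure privacy for counting points in axis-parallel rectangles. Can the $\log D$ term be removed if each analyst sees only her own answer? This turns out to depend on the numerical value of $\varepsilon_q$.

**Theorem 1.3 (Rectangles).** *Fix the dimension $c\ge1$.*

1. *For all $\varepsilon\in(0,1)$ and $\beta\in(0,1/2)$, there is a mechanism for $m$ rectangle queries over $\mathbb R^c$ that is $\varepsilon$-data private and $(2c\ln2+\varepsilon)$-query private. With probability at least $1-\beta$, its error is $O\big(\varepsilon^{-2}\log^{(3c+1)/2}\frac{n+m}{\varepsilon\beta}\big)$.*
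2. *Suppose that a mechanism for $m$ rectangle queries over the integer grid $[1,D]^c$ is $\varepsilon$-data private and $(2c\ln2-\eta)$-query private, where $\eta>0$. If on every input its error is at most $\alpha$ with probability at least $1/2$, then*

$$4^c(2\alpha+1)\ \ge\ \min\left\{n,\ \frac{\eta\cdot\min(m,\ \log_2D-3)-1}{\varepsilon}\right\}.$$

Above the threshold, the domain size plays no role. Below it, about $\log D$ queries already force the $\log D$ term. Over $\mathbb R^c$, for fixed $\varepsilon$ and $\eta$ and for $m\ge n$, the error below the threshold is $\Omega(n)$. We leave the critical value itself open.

For halfplanes, the error is $\Omega(n)$ for *every* constant $\varepsilon_q$, again for fixed $\varepsilon$ and $m\ge n$ (Corollary 4.4). So Theorem 1.2 has no analogue in which both guarantees are pure.

### 1.3 Stable Factorization

Nothing in the definition of an optimal factorization limits how far it moves when one query changes. Our main tool is a rule for choosing a nearly optimal factorization whose total movement, over all unchanged queries, is small.

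**Theorem 1.4.** *Let $\Gamma>0$ and $T=\lceil\log_2(2\sqrt m)\rceil$. There is a deterministic rule that assigns a factorization $(Y_1,\dots,Y_m;R)$ in $\mathbb R^{mT}$ to every workload $Q$ of $m$ queries with $\gamma_2(Q)\le\Gamma$, and has the following properties.*

1. *(Size.) $\|Y_i\|\le8\Gamma\sqrt T$ for every $i$.*
2. *(Stability.) If two such workloads $Q,Q'$ agree outside a set $A$ of $k$ indices, then there is an orthogonal map $O$ such that*

$$\Big(\sum_{i\notin A}\|Y_i-OY'_i\|^2\Big)^{1/2}\le120\,\Gamma T\sqrt k .$$

The size bound alone would give only $O(\Gamma\sqrt{mT})$ in the second item. The rotation $O$ is harmless, since it preserves Gaussian noise. Minimized over $O$, the left side is the Bures–Wasserstein distance between the two Gram matrices [BJL19].

The construction works in $T$ rounds. Each round factors a fraction of every query and passes on the remainder. If each round amplified a perturbation by a constant factor, the total amplification would be polynomial in $m$. We avoid this by making each round a proximal step. The change in a round's output is then paid for by a *decrease* in the perturbation that it passes on, and these payments telescope.

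*Related work: the ingredients.* The nonexpansiveness of proximal maps is due to Moreau [Mor65]. Our rounds use the total-variance objective of the matrix mechanism [LHR+10, ENU20]. Limiting the influence of a single query is also central in [HRU13], where it is done with smooth distributions. Gaussian noise shaped by a stable, input-dependent covariance appears in private mean estimation [BHS23]. What we add is that the proximal inequality controls the factorization itself, for arbitrary bounded matrices.

## 2 Stable Factorization

*The Construction.* Put $V=4\Gamma^2$ and $\tau=1/(4T)$. A *partial factorization* of a workload is a triple $(\lambda,y,r)$ consisting of real numbers $\lambda_i$, vectors $y_i$, and a map $r$ into the unit ball, such that

$$\langle y_i,r(u)\rangle=\lambda_i\,q_i(u)\qquad\text{for all } i \text{ and } u .$$

Given a *demand* vector $d$ with entries in $[0,1]$, its *cost* is

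$$\frac1V\sum_i\|y_i\|^2+\|d-\lambda\|^2. \tag{1}$$

For a workload of $m$ queries, a minimizer exists in $\mathbb R^m$. Indeed, we may project $r$ onto the span of the $y_i$, so $m$ dimensions suffice. The feasible pairs $(\lambda,y)$ then form a closed set, by compactness of the unit ball, and the cost tends to infinity with $(\lambda,y)$. We fix any rule for choosing among minimizers.

> **Factor** $(Q,\Gamma)$
>
> Set $d^0\leftarrow(1,\dots,1)$. For $t=1,\dots,T$:
>
> 1. Let $(\lambda^t,y^t,r^t)$ be a minimizer of (1) in $\mathbb R^m$ for the demand $d^{t-1}$.
> 2. Set $d^t\leftarrow d^{t-1}-\lambda^t$.
> 3. Set $\mu_i^t\leftarrow\max(\lambda_i^t-\tau,0)$ and $w_i^t\leftarrow(\mu_i^t/\lambda_i^t)\,y_i^t$, with $w_i^t=0$ if $\mu_i^t=0$.
>
> Let $s_i=\sum_t\mu_i^t$ and $W_i=(w_i^1,\dots,w_i^T)$.
>
> Output $Y_i=\sqrt T\,W_i/s_i$ and $R(u)=(r^1(u),\dots,r^T(u))/\sqrt T$.

**Fig. 1.** The stable factorization

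**Theorem 2.1 (Theorem 1.4, Restated).** *On workloads with $\gamma_2(Q)\le\Gamma$, the rule in Figure 1 outputs a factorization with the size and stability properties of Theorem 1.4.*

*Remark 2.2.* A pair $(\lambda,y)$ is feasible exactly when the Gram matrix of the $y_i$ dominates $v_uv_u^{\top}$ for every $u$, where $v_u=(\lambda_iq_i(u))_i$. By Schur complements, each round is therefore a semidefinite program, with one constraint for each distinct column of the workload. We assume exact minimizers throughout, and make no claim about running time.

We begin with a single minimizer.

**Claim 2.3.** *Every minimizer of (1) satisfies $\|y_i\|^2=V\lambda_i(d_i-\lambda_i)$ and $0\le\lambda_i\le d_i$ for all $i$. If $\gamma_2(Q)\le\Gamma$, then also $\|d-\lambda\|\le\|d\|/2$.*

*Proof.* Multiplying a single pair $(\lambda_i,y_i)$ by a scalar preserves feasibility. The derivative of the cost in this scalar vanishes at $1$, which gives the identity. Hence $\lambda_i(d_i-\lambda_i)\ge0$, and so $\lambda_i\in[0,d_i]$.

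For the last assertion, take an optimal factorization of $Q$ and multiply its $i$-th vector by $d_i$. This is a partial factorization with $\lambda=d$. Its cost is at most $\Gamma^2\|d\|^2/V=\|d\|^2/4$. ∎

Next we compare two minimizers $(\lambda,y,r)$ and $(\lambda',y',r')$, for the same workload and for demands $d$ and $d'$. Define

$$\Phi=\|d-d'\|^2-\|(d-\lambda)-(d'-\lambda')\|^2 .$$

This is the amount by which the round reduces the squared distance between the demands. In the direct sum of the two ambient spaces, let $N$ be the orthogonal complement of $\{(r(u),r'(u)):u\in\mathcal U\}$. Let $\Pi$ be the orthogonal projection onto $N$.

**Claim 2.4.** *We have $\|\lambda-\lambda'\|^2\le\Phi$ and $\sum_i\|\Pi(y_i,y_i')\|^2\le V\Phi/2$.*

*Proof.* Write $\zeta=\lambda-\lambda'$ and $\xi=(d-\lambda)-(d'-\lambda')$. Then $d-d'=\xi+\zeta$, so $\Phi=2\langle\xi,\zeta\rangle+\|\zeta\|^2$. For $p\in[0,1]$, define the *$p$-mixture* to be the partial factorization

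$$(1-p)\lambda+p\lambda',\qquad\big(\sqrt{1-p}\;y_i,\ \sqrt p\;y_i'\big),\qquad\big(\sqrt{1-p}\;r(u),\ \sqrt p\;r'(u)\big).$$

Add the cost of the $p$-mixture for $d$ to the cost of the $(1-p)$-mixture for $d'$, and subtract the two minimum costs. The terms involving $y$ and $y'$ cancel. The two mixtures leave residuals $(d-\lambda)+p\zeta$ and $(d'-\lambda')-p\zeta$. So what remains is

$$2p\langle\xi,\zeta\rangle+2p^2\|\zeta\|^2. \tag{2}$$

By minimality, (2) is nonnegative. Letting $p\to0$ gives $\langle\xi,\zeta\rangle\ge0$, and therefore $\|\zeta\|^2\le\Phi$.

At $p=1/2$, expression (2) equals $\Phi/2$. We may subtract from each vector $(y_i,y_i')/\sqrt2$ its projection onto $N$, because this changes no inner product with $(r(u),r'(u))$. Doing so lowers each of the two costs by $\frac1{2V}\sum_i\|\Pi(y_i,y_i')\|^2$. Minimality now gives $\frac1V\sum_i\|\Pi(y_i,y_i')\|^2\le\Phi/2$. ∎

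The second inequality says that little is gained by pooling the two factorizations. We now show that this forces them to be close up to a rotation. The argument is a form of the cosine–sine decomposition.

**Claim 2.5.** *Let $N$ be a subspace of $\mathbb R^m\oplus\mathbb R^m$, with orthogonal projection $\Pi$. Suppose that $(z_i,-z_i')\in N$ for all $i\in J$, where $|J|\le m$. Then there is an orthogonal map $O$ of $\mathbb R^m$ such that $\|z_i-Oz_i'\|\le\|\Pi(z_i,z_i')\|$ for all $i\in J$.*

*Proof.* Let $N_0\subseteq N$ be the span of the vectors $(z_i,-z_i')$. Choose an orthonormal basis of $N_0$ that diagonalizes the quadratic form $(z,z')\mapsto\|z\|^2$. The first components of the basis vectors are pairwise orthogonal, and hence so are the second components.

We can therefore write the basis as $(a_je_j,-b_jf_j)$, where $(e_j)$ and $(f_j)$ are orthonormal systems, $a_j,b_j\ge0$, and $a_j^2+b_j^2=1$. If some components vanish, we complete the systems arbitrarily, which is possible because $\dim N_0\le m$. Choose $O$ with $Of_j=e_j$ for all $j$.

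Let $(z,-z')=\sum_j\rho_j(a_je_j,-b_jf_j)$. The inner product of $(z,z')$ with the $j$-th basis vector is $\rho_j(a_j^2-b_j^2)$. Since $a_j+b_j\ge1$,

$$\|z-Oz'\|^2=\sum_j\rho_j^2(a_j-b_j)^2\le\sum_j\rho_j^2(a_j^2-b_j^2)^2\le\|\Pi(z,z')\|^2 .\qquad∎$$

**Claim 2.6.** *Suppose that both minimizers lie in $\mathbb R^m$, and that $d$ has at most $m$ nonzero entries. Define $\mu,w$ and $\mu',w'$ from them as in Step 3. Then there is an orthogonal map $O$ with $\sum_i\|w_i-Ow_i'\|^2\le33\,TV\Phi$.*

*Proof.* If $\lambda_i>\tau$, put $z_i=y_i/\lambda_i$. Then $w_i=\mu_iz_i$ and $\langle z_i,r(u)\rangle=q_i(u)$. Claim 2.3 gives $\|z_i\|^2\le V/\tau$. Define $z_i'$ in the same way.

Let $J$ be the set of indices at which both $\lambda_i$ and $\lambda_i'$ exceed $\tau$. Then $|J|\le m$. For $i\in J$ we have $(z_i,-z_i')\in N$, since its inner product with $(r(u),r'(u))$ is $q_i(u)-q_i(u)$. Take $O$ from Claim 2.5, and write $\zeta=\lambda-\lambda'$ as before.

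For $i\in J$ we have $\lambda_i(z_i,z_i')=(y_i,y_i')+(0,\zeta_iz_i')$. Therefore

$$\lambda_i\|z_i-Oz_i'\|\le\|\Pi(y_i,y_i')\|+|\zeta_i|\sqrt{V/\tau}.$$

Also $w_i-Ow_i'=\mu_i(z_i-Oz_i')+(\mu_i-\mu_i')Oz_i'$, where $\mu_i\le\lambda_i$ and $|\mu_i-\mu_i'|\le|\zeta_i|$. Hence

$$\|w_i-Ow_i'\|\le\|\Pi(y_i,y_i')\|+2|\zeta_i|\sqrt{V/\tau}. \tag{3}$$

For $i\notin J$, one of $\mu_i,\mu_i'$ is zero and the other is at most $|\zeta_i|$. So (3) holds for these indices too. Squaring, summing and applying Claim 2.4, we obtain the bound $V\Phi+8(V/\tau)\Phi\le33\,TV\Phi$. ∎

*Proof (of Theorem 2.1).* We treat the two properties in turn.

*Size.* By Claim 2.3, the demands stay in $[0,1]^m$, and $\|d^T\|\le2^{-T}\sqrt m\le1/2$. Thus $\sum_t\lambda_i^t\in[1/2,1]$ for every $i$. Truncation removes at most $T\tau=1/4$ from this sum, so $s_i\ge1/4$.

The output is a factorization, because $\|R(u)\|\le1$ and $\langle Y_i,R(u)\rangle=\sum_t\mu_i^tq_i(u)/s_i=q_i(u)$. Claim 2.3 also gives

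$$\|W_i\|^2\le\sum_t\|y_i^t\|^2\le V\sum_t\lambda_i^t\le V .$$

Hence $\|Y_i\|\le4\sqrt{TV}=8\Gamma\sqrt T$.

*Stability.* Form a workload $Q^+$ of $m+k$ queries. It consists of the common queries and both versions of each query in $A$.

Take a demand for $Q$ and a minimizer for it, and pad both with zeros on the $k$ extra queries. The result is a minimizer for $Q^+$. Indeed, padding does not change the cost, and deleting the extra queries from any partial factorization of $Q^+$ does not increase its cost. The same holds for $Q'$.

So both runs are sequences of minimizers for the single workload $Q^+$. Their initial demands satisfy $\|d^0-d'^0\|^2=2k$. Let $\Phi_t$ be the value of $\Phi$ in round $t$. The sum telescopes:

$$\sum_t\Phi_t=\|d^0-d'^0\|^2-\|d^T-d'^T\|^2\le2k .$$

Apply Claim 2.6 in every round, and let $O$ be the direct sum of the $T$ resulting maps. Then $\sum_{i\notin A}\|W_i-OW_i'\|^2\le33\,TV\cdot2k$. By Cauchy–Schwarz and Claim 2.4,

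$$\sum_{i\notin A}(s_i-s_i')^2\le T\sum_t\|\lambda^t-\lambda'^t\|^2\le T\cdot2k .$$

For $i\notin A$ we have $s_i,s_i'\ge1/4$ and $\|W_i'\|\le\sqrt V$. Therefore

$$\|Y_i-OY_i'\|\le\sqrt T\,\Big(4\|W_i-OW_i'\|+16\sqrt V\,|s_i-s_i'|\Big).$$

Taking the Euclidean norm over $i\notin A$ gives at most $(4\sqrt{33}+16)\,T\sqrt{2kV}\le120\,\Gamma T\sqrt k$. ∎

## 3 From Stable Factorizations to Query Release

### 3.1 Linear Queries

*Recap: The Gaussian Mechanism.* Let $\varepsilon\in(0,1)$, and let two vectors be at Euclidean distance at most $S$. Adding independent Gaussian noise to each coordinate, with standard deviation greater than $S\sqrt{2\ln(1.25/\delta)}/\varepsilon$, makes them $(\varepsilon,\delta)$-close [DR14, Theorem A.1].

*Choosing the Scale.* The bound $\Gamma$ must itself be chosen privately. We use the following standard property of $\gamma_2$.

**Claim 3.1.** *If $Q$ and $Q'$ agree outside a set $A$ of at most $k$ indices, then $|\gamma_2(Q)^2-\gamma_2(Q')^2|\le k$.*

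*Proof.* Let $(y,r)$ be an optimal factorization of $Q$. Put $\gamma=\gamma_2(Q)$ and $s=\sqrt{\gamma^2+k}$. The map $u\mapsto(\gamma\,r(u),(q_i'(u))_{i\in A})/s$ takes values in the unit ball. It factors $Q'$ with the vectors $(sy_i/\gamma,0)$ for $i\notin A$, read as $0$ if $\gamma=0$, and with $s$ times a coordinate vector for $i\in A$. So $\gamma_2(Q')\le s$. The other direction is symmetric. ∎

Let $L=k+\lceil(2k/\varepsilon_q)\ln(2/\delta)\rceil$. Let $Z$ be a random element of $\{1,\dots,2L-1\}$, with $\Pr[Z=z]$ proportional to $\exp(-\varepsilon_q|z-L|/(2k))$.

*The Mechanism.*

1. Draw $Z$, and set $\Gamma=\sqrt{\lceil\gamma_2(Q)^2\rceil+Z}$.
2. Compute $(Y,R)=\mathrm{Factor}(Q,\Gamma)$.
3. Set $\kappa=3\sqrt\ell/\varepsilon$, $\ \Delta=120\,\Gamma T\sqrt k$, and $\sigma=9\kappa\Delta\ell/\varepsilon_q$.
4. Draw independent standard Gaussian vectors $g\in\mathbb R^{mT}$ and $h\in\mathbb R^m$, and answer

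$$a_i=q_i(x)+\kappa\langle Y_i,g\rangle+\sigma h_i .$$

The correlated noise protects the data. The independent noise hides the change in the correlations when queries are replaced.

*Proof (of Theorem 1.2).*

*Data privacy.* Fix $\Gamma$, whose distribution does not depend on $x$. We have $a_i=\langle Y_i,\sum_jR(x_j)+\kappa g\rangle+\sigma h_i$. Replacing one row moves $\sum_jR(x_j)$ by at most $2$. So the output is a post-processing of an $(\varepsilon,\delta)$-private Gaussian mechanism.

*Query privacy.* Fix $x$, and let $Q,Q'$ agree outside a set $A$ of at most $k$ indices. By Claim 3.1, the two distributions of $\Gamma^2$ are translates of each other by an integer of magnitude at most $k$. On their common support, their probabilities are within a factor $e^{\varepsilon_q/2}$. The $k$ outermost values at either end have total probability at most $\exp(-\varepsilon_q(L-k)/(2k))\le\delta/2$. This bounds the mass that either distribution puts outside the common support.

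Now fix $\Gamma$ in the common support. Both workloads have norm at most $\Gamma$, so Theorem 1.4 provides a map $O$. Couple the two runs by using $g$ for $Q$ and $O^{\top}g$ for $Q'$. Let $E$ be the matrix with rows $Y_i-OY_i'$, for $i\notin A$. Given $g$, the two vectors $(a_i)_{i\notin A}$ are Gaussian with covariance $\sigma^2I$, and their means differ by $\kappa Eg$.

The Frobenius norm of $E$ is at most $\Delta$. So $\|Eg\|$ is a $\Delta$-Lipschitz function of $g$ with mean at most $\Delta$. By Gaussian concentration, with probability at least $1-\delta/4$,

$$\|Eg\|\le\Delta\big(1+\sqrt{2\ln(4/\delta)}\big)\le3\Delta\sqrt\ell .$$

For such $g$ the two conditional distributions are $(\varepsilon_q/2,\delta/4)$-close, because $\sigma>3\kappa\Delta\sqrt\ell\cdot\sqrt{2\ell}\cdot2/\varepsilon_q$. Averaging over $g$, the two views are $(\varepsilon_q/2,\delta/2)$-close given $\Gamma$. Averaging over $\Gamma$, they are $(\varepsilon_q,\delta)$-close.

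*Accuracy.* We always have $\Gamma\le\gamma_2(Q)+O(\sqrt{k\ell/\varepsilon_q})$. Given $\Gamma$, each $a_i-q_i(x)$ is a centered Gaussian with standard deviation at most

$$8\kappa\Gamma\sqrt T+\sigma=O\big(\Gamma\sqrt k\,\ell^{3/2}\log m\,/(\varepsilon\varepsilon_q)\big).$$

A union bound over the $m$ answers completes the proof. ∎

### 3.2 Optimality for Every Workload

The matching lower bound is a combination of known results [MN12, MNT20]. We include the derivation to make clear that databases of size $m$ suffice.

The *discrepancy* of a matrix $M$ is the minimum of $\|Mz\|_\infty$ over sign vectors $z$. The *hereditary discrepancy* $\mathrm{herdisc}(M)$ is the largest discrepancy of a set of its columns. For a real matrix with $m\ge2$ rows we use two facts.

- **(F1)** $\gamma_2(M)=O(\log m)\cdot\mathrm{herdisc}(M)$ [MNT20].
- **(F2)** $\mathrm{herdisc}(M)$ is at most twice the largest discrepancy of a set of at most $m$ columns. Indeed, a vertex of $\{z:\|z\|_\infty\le1,\ Mz=0\}$ has at most $m$ fractional coordinates, and these can be rounded at a cost of twice the hereditary discrepancy of their columns [LSV86].

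**Proposition 3.2.** *Fix $Q$ and let $n\ge m$. Suppose that a $(1,0.1)$-data private mechanism answers $Q$, on every database of size $n$, with error at most $\alpha$ with probability at least $0.9$. Then $\gamma_2(Q)\le1+O(\alpha\log^2m)$.*

*Proof.* Fix $u_0\in\mathcal U$, and let $M$ have entries $q_i(u)-q_i(u_0)$. Since $\gamma_2$ is a norm, $\gamma_2(Q)\le\gamma_2(M)+1$.

Let $S\subseteq\mathcal U$ have between $1$ and $m$ elements. Encode a uniformly random $b\in\{0,1\}^S$ as a database. The row assigned to $u\in S$ holds $u$ if $b_u=1$, and all remaining rows hold $u_0$. From the answers, choose any $\hat b$ whose database is consistent with them to within $\alpha$, or an arbitrary $\hat b$ if there is none. With probability at least $0.9$ we have $\|M_S(b-\hat b)\|_\infty\le2\alpha$.

Privacy implies that each bit of $\hat b$ is wrong with probability at least $0.9/(1+e)>0.2$. So in some accurate run, $\hat b$ is wrong on at least a tenth of $S$. In that run $b-\hat b$ assigns signs to a tenth of $S$, with discrepancy at most $2\alpha$.

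Repeating on the unsigned elements shows that $S$ has discrepancy $O(\alpha\log m)$. By (F2) and (F1), every finite set of columns of $M$ has factorization norm $O(\alpha\log^2m)$. The same bound holds for $M$ by compactness. ∎

### 3.3 Geometric Ranges and Joint Privacy

**Corollary 3.3.** *Fix $c$, $\varepsilon$, $\varepsilon_q$ and $\beta$, and take $k=1$.*

1. *On $m$ rectangles in $\mathbb R^c$, the mechanism has error $\mathrm{polylog}(m/\delta)$.*
2. *On $m$ halfspaces or balls in $\mathbb R^c$, with $c\ge2$, it has error $m^{1/2-1/(2c)}\,\mathrm{polylog}(m/\delta)$.*
3. *If participant $i$ supplies both $x_i$ and $q_i$, then changing both leaves the answers of all other participants $(\varepsilon+\varepsilon_q,(1+e^\varepsilon)\delta)$-close.*

*Proof.* The endpoints of $m$ intervals cut the line into $O(m)$ cells. Each interval is a union of $O(\log m)$ dyadic blocks of cells, and each cell lies in $O(\log m)$ blocks. This gives $\gamma_2=O(\log m)$. Tensor products give $\gamma_2=O(\log^cm)$ for rectangles.

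For the second item, consider the sets $\{i:q_i(u)=1\}$, for $u\in\mathbb R^c$. They have $O(s^c)$ distinct traces on any $s$ indices. A set system on $m$ elements with this property has hereditary discrepancy $O(m^{1/2-1/(2c)})$ [Mat95]. Apply (F1) to its incidence matrix, which has $O(m^c)$ distinct rows. Since $\gamma_2$ is invariant under transposition, $\gamma_2(Q)=O(m^{1/2-1/(2c)}\log m)$.

For the third item, change the record first and then the query. ∎

## 4 Pure Privacy for Rectangle Queries

### 4.1 Above the Threshold

As in [DNRR15], we partition each axis and run a tree mechanism [DNPR10, CSS11] on the reduced universe. Our partition differs in that its boundaries are never published, and it depends only on the order of the inputs. Hidden random boundaries are also used in [ACHS26], for edit-neighboring streams under approximate privacy. To obtain pure privacy we label the segments using heavy-tailed gaps.

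*The Mechanism.* Set $K=\lceil8c/\varepsilon\rceil$ and $\theta=1/(25K^2)$. Let $\nu(g)=1/(g(g+1))$ for integers $g\ge1$. A *step* equals $0$ with probability $1-\theta$, and is otherwise drawn from $\nu$. Let $p_t$ be the distribution of the sum of $t$ independent steps. Put $W=n+2mK$, and let $H$ be the least integer with $2^H>3cW^2/\beta$.

1. On each axis, sort the $n$ data coordinates and the $2m$ endpoints of the closed query rectangles into one list of *items*. Break ties by placing left endpoints first, then data, then right endpoints, and finally by index. A data item has weight $1$ and an endpoint has weight $K$.
2. Give each item of weight $w$ an independent increment drawn from $p_w$. Its *label* is the sum of the increments up to and including its own.
3. Replace each coordinate of each point and rectangle by its label, capped at $2^H-1$.
4. For every dyadic box of $[0,2^H-1]^c$, add Laplace noise of scale $2(H+1)^cK^2$ to the number of relabeled points in the box. Answer each relabeled rectangle by summing the noisy counts in its dyadic decomposition, which has at most $(2H)^c$ boxes.

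A point lies in $(H+1)^c$ dyadic boxes. So the noisy counts are $(1/K^2)$-differentially private as a function of the relabeled database.

**Claim 4.1.** *For $K\le t<2K$, $1\le w\le K$ and every integer $g\ge0$,*

$$e^{-1/K}\le\frac{p_{t+w}(g)}{p_t(g)}\le\Big(1+\frac wK\Big)e^{1/K}.$$

*Proof.* For $g=0$ the ratio is $(1-\theta)^w$, which lies in $[e^{-2\theta K},1]$.

Let $g\ge1$. If two positive integers sum to $g$, then the larger one has $\nu$-probability at most $4\nu(g)$. Hence $\nu*\nu\le8\nu$, and by induction $\nu^{*j}\le8^{j-1}\nu$. For any $s\ge1$,

$$p_s(g)=\sum_{j\ge1}\binom sj\theta^j(1-\theta)^{s-j}\nu^{*j}(g).$$

The first term is at least $s\theta\nu(g)e^{-2\theta s}$. Using $\binom sj\le s\binom{s-1}{j-1}$, the whole sum is at most $s\theta\nu(g)(1+7\theta)^{s-1}\le s\theta\nu(g)e^{7\theta s}$. Apply these bounds with $s=t<2K$ and with $s=t+w<3K$. The ratio lies between $e^{-20\theta K}$ and $(1+w/K)e^{25\theta K}$. ∎

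Consider experiments in which some items of one point or one query, the *victim*, are deleted from the lists before Step 2. A deleted data coordinate receives the label $0$. The *view* consists of all noisy counts and the labels of all queries other than the victim.

**Claim 4.2.** *Let $P$ be the distribution of the view in such an experiment. Let $P^-$ be its distribution after one more item of the victim, of weight $w$, is deleted. Then*

$$e^{-2/K}P^-\le P\le(1+w/K)\,e^{2/K}P^- .$$

*Proof.* Call the item $v$. For the analysis, append a dummy item of weight $K$ to its list. Walk forward from $v$, adding up the weights of the subsequent items. Stop at the first item $f$ at which the total $t$ is at least $K$. Then $K\le t<2K$. The items strictly between $v$ and $f$ have total weight less than $K$, so they are at most $K-1$ data items.

Let $\Lambda$ consist of all labels, on all axes, except those of $v$ and of these intermediate items. Consecutive differences in $\Lambda$ are independent. Only the difference ending at $f$ is distributed differently in the two experiments: its distribution is $p_{t+w}$ in one and $p_t$ in the other. So Claim 4.1 bounds the likelihood ratio of $\Lambda$.

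Given $\Lambda$, the query labels in the view are fixed. Any two relabeled databases consistent with $\Lambda$, in either experiment, differ in at most $K$ rows. By group privacy, the two conditional distributions of the noisy counts are within a factor $e^{1/K}$. Multiplying the two bounds proves the claim. ∎

*Proof (of Theorem 1.3, Part 1).*

*Privacy.* Once all of the victim's items are deleted, the view does not depend on the victim's value. So we can pass between two neighboring inputs by deleting the old items and then inserting the new ones. By Claim 4.2, each item contributes at most $\ln(1+w/K)+4/K$ to the privacy loss.

A data point has $c$ items of weight $1$, for a total of at most $5c/K\le\varepsilon$. A query has $2c$ items of weight $K$, for a total of at most $2c\ln2+8c/K\le2c\ln2+\varepsilon$. In both cases the relevant answers are functions of the view.

*Accuracy.* Each of the following holds with probability at least $1-\beta/3$.

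- No label is capped. There are $cW$ steps, and each exceeds $3cW/\beta$ with probability at most $\beta/(3cW)$.
- On each axis, no label is shared by more than $s=\lceil\theta^{-1}\ln(3cW/\beta)\rceil$ items. Otherwise some $s$ consecutive items all have increment zero.
- The Laplace noise in every answer is $O(K^2H^c\cdot\sqrt{H^c\cdot H})$. This follows from Bernstein's inequality and a union bound, since $\log(m/\beta)=O(H)$.

Labels are nondecreasing along each list. So relabeling changes a point's membership in a rectangle only if the point shares a label with one of the rectangle's $2c$ endpoints. This affects at most $2cs=O(K^2H)$ points. The total error is $O(K^2H^{(3c+1)/2})$, and $H=O(\log\frac{n+m}{\varepsilon\beta})$. ∎

### 4.2 Below the Threshold

A *search tree* of arity $B$, depth $h$ and weight $w$ is a complete $B$-ary tree of depth $h$. It has a query $q_v$ at each internal node $v$, and a multiset $z$ of $w$ points at each leaf. The children of each node are numbered $0,\dots,B-1$. We require that $q_v(z)=s$ whenever the leaf $z$ is a descendant of child $s$ of $v$, or is that child itself.

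These are multi-valued versions of Littlestone's mistake trees, whose relevance to pure privacy was shown in [FX14]. The next claim is a packing argument in the style of [HT10]. Query privacy lets us compare probabilities across the different workloads along the branches.

**Claim 4.3.** *Suppose that a class of queries has a search tree of arity $B$, depth $h\le m$ and weight $w$. Let a mechanism for this class be $\varepsilon$-data private and $\varepsilon_q$-query private. If on every input its error is at most $\alpha$ with probability at least $1/2$, then*

$$(2\alpha+1)\,w\ \ge\ \min\left\{n,\ \frac{h(\ln B-\varepsilon_q)-\ln2}{\varepsilon}\right\}.$$

*Proof.* Put $G=\lfloor2\alpha\rfloor+1$. If $Gw>n$ we are done, so assume that $Gw\le n$. Fix a point $u_0$, and let $x^0$ consist of $n$ copies of it. For a leaf $z$, obtain $x^z$ from $x^0$ by replacing $Gw$ rows with $G$ copies of $z$.

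Say that an answer to $q_v$ *indicates* child $s$ if it is within $\alpha$ of $Gs+(n-Gw)q_v(u_0)$. Since $G>2\alpha$, an answer indicates at most one child.

For a node $v$ at depth $j$, define a workload $Q_v$. Its first $j$ positions hold the queries of the proper ancestors of $v$, in order. Its other positions hold a fixed query from the class. Let $P(v)$ be the probability, on input $(x^0,Q_v)$, that the first $j$ answers indicate the path to $v$.

All children of $v$ have the same workload, and it differs from $Q_v$ only in position $j+1$. Their events are disjoint, and each implies that the first $j$ answers indicate the path to $v$. That last event does not involve answer $j+1$. Query privacy therefore gives

$$\sum_{v'\text{ a child of }v}P(v')\le e^{\varepsilon_q}P(v).$$

By induction, the sum of $P$ over the $B^h$ leaves is at most $e^{h\varepsilon_q}$.

On the other hand, on input $(x^z,Q_z)$ the answers indicate the path to $z$ with probability at least $1/2$. Group privacy for the data gives $P(z)\ge e^{-\varepsilon Gw}/2$. Thus $B^he^{-\varepsilon Gw}/2\le e^{h\varepsilon_q}$, which rearranges to the claim. ∎

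*Proof (of Theorem 1.3, Part 2).* Let $h=\min(m,\lfloor\log_2D\rfloor-2)$. We may assume that $h\ge1$. After a translation, the grid contains $[-2^h,2^h]^c$.

Number the $2c$ coordinate half-axes $f=0,\dots,2c-1$. A leaf chooses a distance $d_f\in\{1,\dots,2^h\}$ for each $f$, and places $2^f$ points on half-axis $f$ at that distance from the origin. Its weight is $4^c-1$.

The tree runs $2c$ binary searches in parallel. A node holds an interval of candidates for each $d_f$. Its query is the rectangle around the origin whose face on half-axis $f$ passes through the last point of the lower half of that interval. The count is the sum of $2^f$ over those $f$ for which $d_f$ lies in the lower half. So the $4^c$ possible counts correspond exactly to the $4^c$ ways of halving the intervals. Apply Claim 4.3 with $B=4^c$. ∎

**Corollary 4.4.** *Let a mechanism for $m$ halfplane queries over $\mathbb R^2$ be $\varepsilon$-data private and $\varepsilon_q$-query private. If on every input its error is at most $\alpha$ with probability at least $1/2$, then*

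$$e^{\varepsilon_q+1}(2\alpha+1)\ge\min\{n,\ (m-1)/\varepsilon\}.$$

*Proof.* Let $B=\lceil e^{\varepsilon_q+1}\rceil$. For $p\in\mathbb R^2$, let $z(p)$ consist of the points $(j,\ p_1j+p_2)$ for $j=1,\dots,B-1$. Each node of the tree holds a nonempty open set $\Omega$ of parameters $p$, starting with $\mathbb R^2$ at the root.

At a node, pick $t\in\Omega$ and query the halfplane $\{(u,v):v\le t_1u+t_2\}$. Child $s$ receives those $p\in\Omega$ for which $s$ points of $z(p)$ lie strictly inside the halfplane and the rest lie strictly outside. This set is open. It is nonempty, because it contains $t+\rho\cdot(1,-s-\tfrac12)$ for all small $\rho>0$.

At depth $m$, give each leaf the multiset $z(p)$ for some $p$ in its set. Apply Claim 4.3 with $h=m$ and $w=B-1\le e^{\varepsilon_q+1}$. ∎

For $m=n$ halfplanes and constant $\varepsilon$ and $\varepsilon_q$, pure privacy thus requires error $\Omega(n)$. With any $\delta=1/\mathrm{poly}(n)$, Corollary 3.3 gives error $\tilde O(n^{1/4})$.

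## References

[ACHS26] J. D. Andersson, A. Chaturvedi, M. Henzinger, and R. Safavi. Edit-neighboring data streams and privacy under continual observation. arXiv:2607.20727, 2026.

[BDL26] K. Bairaktari, M. E. Dahl, and K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.

[BHS23] G. Brown, S. B. Hopkins, and A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. In *COLT*, 2023.

[BJL19] R. Bhatia, T. Jain, and Y. Lim. On the Bures–Wasserstein distance between positive definite matrices. *Expositiones Mathematicae*, 37, 2019.

[BNSV15] M. Bun, K. Nissim, U. Stemmer, and S. Vadhan. Differentially private release and learning of threshold functions. In *FOCS*, 2015.

[CSS11] T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM Trans. Inf. Syst. Secur.*, 14(3), 2011.

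[DMNS06] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[DNPR10] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. In *STOC*, 2010.

[DNRR15] C. Dwork, M. Naor, O. Reingold, and G. N. Rothblum. Pure differential privacy for rectangle queries via private partitions. In *ASIACRYPT*, 2015.

[DNV12] C. Dwork, M. Naor, and S. Vadhan. The privacy of the analyst and the power of the state. In *FOCS*, 2012.

[DR14] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4), 2014.

[ENU20] A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. In *STOC*, 2020.

[FX14] V. Feldman and D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. In *COLT*, 2014.

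[HL26] C. Harrison and E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.

[HRU13] J. Hsu, A. Roth, and J. Ullman. Differential privacy for the analyst via private equilibrium computation. In *STOC*, 2013.

[HT10] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[KPRU14] M. Kearns, M. Pai, A. Roth, and J. Ullman. Mechanism design in large games: incentives and privacy. In *ITCS*, 2014.

[LHR+10] C. Li, M. Hay, V. Rastogi, G. Miklau, and A. McGregor. Optimizing linear counting queries under differential privacy. In *PODS*, 2010.

[LSV86] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combinatorics*, 7, 1986.

[Mat95] J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete & Computational Geometry*, 13, 1995.

[MN12] S. Muthukrishnan and A. Nikolov. Optimal private halfspace counting via discrepancy. In *STOC*, 2012.

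[MNT20] J. Matoušek, A. Nikolov, and K. Talwar. Factorization norms and hereditary discrepancy. *International Mathematics Research Notices*, 2020.

[Mor65] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 93, 1965.

[NNSY23] M. Naor, K. Nissim, U. Stemmer, and C. Yan. Private everlasting prediction. In *NeurIPS*, 2023.

[NTU26] A. Nikolov, H. Tang, and J. Ullman. Online matrix factorization, online private query release, and online discrepancy minimization. arXiv:2605.08358, 2026.

[NTZ13] A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: the sparse and approximate cases. In *STOC*, 2013.
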